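\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,physics}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Yq}{\mathcal{Y}_{\mathrm{q}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Cost of Measured Feedback in a Quantum Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback over a classical multiple access channel (MAC) achieves the Cover--Leung region. When the output is quantum, classical feedback must come from a measurement. We ask whether collective, adaptive measurements always achieve the Cover--Leung region evaluated with Holevo information, and show that they do not. An outer bound is derived for classical-quantum MACs that output a classical symbol together with a pure state from a family with small pairwise overlaps. It yields explicit channels, of large dimension, whose capacity region is exactly the same with and without classical feedback. For the same channels, a copy of the output state at one transmitter multiplies the sum capacity by at least $8/7-o(1)$.
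\end{abstract}

\section{Introduction}

Feedback allows the transmitters in a network to learn about each other and then act together. For the classical multiple access channel (MAC), Gaarder and Wolf \cite{GW} found that this enlarges the capacity region, and Cover and Leung \cite{CL} gave a general achievable region. Their region is tight for a class of channels \cite{Willems}, and it can be improved for others \cite{Ozarow,BL,VP}. It remains achievable if the transmitters observe an independent sample of the output in place of the output itself \cite{Carleial,KEL}. The main converse tools are the cut-set bound and the dependence balance bound of Hekstra and Willems \cite{HW}.

For a single quantum sender, classical feedback does not increase the capacity of an entanglement-breaking channel \cite{BN}, although it can help in general \cite{SS}. Recent upper bounds are given in \cite{DQSW,Wilde26}. Winter \cite{Winter} determined the capacity region of the classical-quantum MAC without feedback. It is the classical formula, with Holevo information in place of mutual information.

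Levi and Pereg \cite{LP} introduced the quantum MAC with classical feedback. Their receiver cannot clone his output $B$, so he measures it and returns the outcome. They prove a Cover--Leung region, and a larger partial decode region, in which the transmitters learn from the outcome of a single-letter instrument. They also point out a tradeoff between informing the transmitters and disturbing $B$ \cite[Remark~5]{LP}. Since their results are inner bounds, it is not clear whether this tradeoff belongs to the channel or to the coding scheme. This leads to the following question.
\begin{quote}
\emph{If the receiver may store his outputs and measure them collectively, does classical feedback always achieve the Cover--Leung region evaluated on the unmeasured output $B$?}
\end{quote}
There are reasons to expect so. In point-to-point coding, collective measurements close the gap between accessible and Holevo information, and they barely disturb the state. Over a classical-quantum MAC, structured codes can let the receiver measure a sum of codewords without decoding either one \cite{APP,HV}, and such a sum is exactly what the transmitters need. The receiver can also postpone a measurement until later transmissions help him choose it.

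In this work, we show that the answer is negative. We derive an outer bound for MACs whose output consists of a classical symbol and a $d$-dimensional pure state, where distinct labels give states of small overlap (Theorem~\ref{thm:outer}). The two individual cut-set bounds allow such a state to contribute $2\log d$ bits to the sum rate, and a classical symbol can indeed contribute that much. For the $d^2$ states in our example, the contribution is at most $\frac74\log d+O(\log\log d)$. We then determine the feedback capacity region of an explicit family of channels (Theorem~\ref{thm:exact}). Classical feedback leaves the entire region unchanged, whereas the Holevo version of the Cover--Leung region has a sum rate that is larger by a factor of at least $8/7-o(1)$. A copy of the output at one transmitter attains this larger rate with zero error. We are not aware of an earlier converse that excludes any point of that region. We do not claim that the factor $8/7$ is optimal.

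The mechanism is related to information locking \cite{DHLST,DFHL}: a measurement extracts only part of the information in a state whose label is very uncertain. With feedback, however, the uncertainty shrinks over time, and the receiver may return to a system as often as he likes. To handle this, we add a genie who discloses labels just as they become predictable. The genie is adapted from the density-restoring partitions of G\"o\"os, Pitassi, and Watson \cite{GPW}. The main step shows that, up to a controlled correction, the receiver's measurements and the genie's answers \emph{together} carry at most $\log d$ bits per state. Its proof bounds operator norms through pairwise overlaps, in the spirit of \cite{TFKW}, using an invariant that survives any number of adaptive rounds.

Section~\ref{sec:model} gives the definitions and the channel model, and Section~\ref{sec:coding} describes feedback codes. The results appear in Section~\ref{sec:main} and are discussed in Section~\ref{sec:summary}. Appendix~\ref{app:operator} develops the operator invariant, and Appendix~\ref{app:proof} contains the proof of Theorem~\ref{thm:outer}.

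\section{Definitions and Channel Model}
\label{sec:model}

\subsection{Notation}
Alphabets are finite, Hilbert spaces are finite-dimensional, and $\log$ is to base $2$. We write $[1:d]=\{1,\dots,d\}$, and $\mathbf{1}[\cdot]$ for an indicator. For $s\in\cS^{\cI}$ and $\cT\subseteq\cI$, the restriction of $s$ to $\cT$ is $s_{\cT}$.

\subsection{Quantum States, Instruments, and Information Measures}
The identity operator is $\id$, and $\|\cdot\|$ is the Euclidean or operator norm. The complex conjugate of $\ket{\varphi}$ in the standard basis is $\ket{\bar\varphi}$. An instrument is a finite collection $\{\Lambda_o\}$ of completely positive maps whose adjoints satisfy $\sum_o\Lambda_o^\dagger(\id)=\id$. Entropy, mutual information, and relative entropy are denoted by $H$, $I$, and $D$. For classical $X$ and quantum $B$, the quantity $I(X;B)$ is the Holevo information of the ensemble.

\subsection{Quantum Multiple-Access Channel}
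A classical-quantum MAC $\mathcal{N}$ maps an input $x_1\in\mathcal{X}_1$ of Alice~1 and an input $x_2\in\mathcal{X}_2$ of Alice~2 to a state $\mathcal{N}(x_1,x_2)$ of Bob's system $B$. Our converse concerns the following class, named after quantum fingerprinting \cite{BCWW}.

\begin{definition}[Fingerprint MAC]
\label{def:fingerprint}
A fingerprint MAC is specified by:
\begin{itemize}
\item a classical MAC $P_{Y|X_1X_2}$ and a subset $\Yq$ of its output alphabet;
\item label maps $a_k:\mathcal{X}_k\to\mathcal{A}_k$, for $k\in\{1,2\}$;
\item unit vectors $\ket{\psi_a}\in\mathbb{C}^d$, for $a\in\mathcal{A}=\mathcal{A}_1\times\mathcal{A}_2$, where $d\ge2$.
\end{itemize}
Bob receives $Y\sim P_{Y|X_1X_2}(\cdot|x_1,x_2)$. If $Y\in\Yq$, he also receives $\ket{\psi_{a_1(x_1),a_2(x_2)}}$. Otherwise, he receives a fixed state. A number $\mu\in(0,1)$ is an \emph{overlap parameter} of the channel if
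\begin{align}
|\langle\psi_a|\psi_{a'}\rangle|\le\mu\ \text{ for all }a\ne a',
\qquad\text{and}\qquad
\mu^2\ge\frac{2\ln(d^2|\mathcal{A}|)}{d-1}\,.
\label{eq:mu}
\end{align}
\end{definition}

\section{Coding With Classical Feedback}
\label{sec:coding}

We use the codes of \cite{LP}, specialized to classical inputs.

\begin{definition}[Code with classical feedback]
A $(2^{nR_1},2^{nR_2},n)$ code has independent, uniform messages $M_k\in[1:2^{nR_k}]$. At time $i\in[1:n]$, Alice~$k$ sends an input $X_{k,i}$ that is a function of $(M_k,Z_k^{i-1})$. Bob applies an instrument to the new output $B_i$ and his entire memory, keeps the post-measurement system, and obtains a classical outcome $Z_i$. For $i<n$, the outcome is a pair $(Z_{1,i},Z_{2,i})$, and $Z_{k,i}$ is delivered to Alice~$k$. The last outcome is the estimate $Z_n=(\hat M_1,\hat M_2)$. The error probability is $\Pr((\hat M_1,\hat M_2)\ne(M_1,M_2))$.
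\end{definition}

There is no bound on the size of Bob's memory or of the feedback alphabets. The parties share no prior entanglement.

\begin{remark}[Deterministic encoders]
The encoders in \cite{LP} prepare quantum states. A classical-quantum MAC measures its inputs in the standard basis, so such an encoder acts as a causal, randomized classical encoder. This is a mixture of deterministic encoders, and some deterministic pair has no larger error probability.
\end{remark}

\begin{definition}[Capacity region]
A rate pair is achievable if there are codes whose rates tend to it and whose error probabilities tend to zero as $n\to\infty$. The closure of the set of achievable pairs is $\mathcal{C}_{\mathrm{fb}}(\mathcal{N})$. Without feedback, it is denoted by $\mathcal{C}(\mathcal{N})$.
\end{definition}

For comparison, we say that there is \emph{copy feedback} if, after each channel use, Alice~2 receives the same symbol $Y$ and the same pure state as Bob. A device that knows both inputs could prepare this copy, but Bob cannot.

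\section{Main Results}
\label{sec:main}

\subsection{The Holevo--Cover--Leung Region}
For a classical-quantum MAC, define
\begin{align}
\mathcal{R}_{\mathrm{HCL}}(\mathcal{N})=\bigcup_{p_Up_{X_1|U}p_{X_2|U}}
\left\{\begin{array}{rl}
(R_1,R_2):\ R_1&\le I(X_1;B|UX_2)\\
R_2&\le I(X_2;B|UX_1)\\
R_1+R_2&\le I(X_1X_2;B)
\end{array}\right\}.
\label{eq:hcl}
\end{align}
If the output states commute, this is the region of \cite{CL}, and it is achievable. The quantum Cover--Leung region of \cite[Theorem~1]{LP} replaces $B$ by outputs of an instrument, so it lies inside \eqref{eq:hcl} by data processing. The cut-set region, obtained by deleting $U$ and allowing every $p_{X_1X_2}$, contains \eqref{eq:hcl}. Our question is whether $\mathcal{R}_{\mathrm{HCL}}(\mathcal{N})\subseteq\mathcal{C}_{\mathrm{fb}}(\mathcal{N})$ always holds.

\subsection{Outer Bound}
Define
\begin{align}
\kappa(d,\mu)=2\log d-\frac12\log\frac1\mu+27\,.
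\end{align}

\begin{theorem}[Outer bound]
\label{thm:outer}
Let $\mathcal{N}$ be a fingerprint MAC with overlap parameter $\mu$. Every $(R_1,R_2)\in\mathcal{C}_{\mathrm{fb}}(\mathcal{N})$ satisfies
\begin{align}
R_1+R_2\le\max_{p_{X_1X_2}}\Big[I(X_1;Y|X_2)+I(X_2;Y|X_1)+\kappa(d,\mu)\Pr(Y\in\Yq)\Big].
\label{eq:outer}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. Adding the two individual cut-set bounds gives \eqref{eq:outer} with $2\log d$ in place of $\kappa(d,\mu)$. The theorem thus removes $\frac12\log\frac1\mu-27$ bits for each state that Bob receives.

\subsection{A Quantum Latin Square Channel}
Let $m\ge7$ be odd, and let $\mathbb{F}$ be the field with $d=2^m$ elements. Write $\chi(x)=(-1)^{\mathrm{tr}(x)}$, where $\mathrm{tr}$ is the trace from $\mathbb{F}$ to $\mathbb{F}_2$. Consider the states
\begin{align}
\ket{\psi_{a_1,a_2}}=\frac1{\sqrt d}\sum_{x\in\mathbb{F}}\chi(a_1x^3+a_2x)\ket{x},\qquad a_1,a_2\in\mathbb{F}\,.
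\label{eq:gold}
\end{align}
Since $m$ is odd, cubing permutes $\mathbb{F}$. Hence, fixing either label and varying the other gives an orthonormal basis. That is, the states form a quantum Latin square \cite{MV}.

Their overlaps are the correlations of Gold sequences \cite{Gold}. For $\alpha\ne0$,
\begin{align}
\Big(\sum_x\chi(\alpha x^3+\beta x)\Big)^2
=\sum_u\chi(\alpha u^3+\beta u)\sum_x\chi\big((\alpha u+\alpha^2u^4)x^2\big)\le2d\,,
\end{align}
because the inner sum vanishes unless $u=0$ or $\alpha u^3=1$. Distinct states therefore have squared overlap at most $2/d$. Both conditions in \eqref{eq:mu} hold with $\mu^2=16m/d<1$, for which
\begin{align}
\kappa(d,\mu)=\frac{7m+\log m}{4}+28\,.
\label{eq:kappa}
\end{align}

\begin{example}[A pure-state channel]
\label{ex:pure}
In the channel $\mathcal{G}_m$, Alice~$k$ sends $(a_k,u_k)\in\mathbb{F}^2$. Bob receives $\ket{\psi_{a_1,a_2}}$ and the symbol
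\begin{align}
Y=\begin{cases}u_1&\text{if }u_1=u_2\,,\\ \bot&\text{otherwise.}\end{cases}
\end{align}
The symbol $Y$ serves to carry information that both transmitters already know.

Take $U,a_1,a_2$ independent and uniform on $\mathbb{F}$, with $u_1=u_2=U$. The three bounds in \eqref{eq:hcl} are then $m$, $m$, and $2m$. Thus, $(m,m)\in\mathcal{R}_{\mathrm{HCL}}(\mathcal{G}_m)$.

Copy feedback achieves this pair with zero error. At time $i$, Alice~$k$ sends a fresh message symbol $a_{k,i}$. Alice~2 measures her copy in the basis $\{\ket{\psi_{a,a_{2,i}}}\}_a$ and learns $a_{1,i}$. At time $i+1$, both transmitters set $u_k=a_{1,i}$. Bob reads this value from $Y_{i+1}$, measures his $i$th state in the basis $\{\ket{\psi_{a_{1,i},a}}\}_a$, and learns $a_{2,i}$. In $n$ uses, each transmitter delivers $(n-1)m$ bits.

Now consider classical feedback. Given either input, $Y$ takes at most two values. By Theorem~\ref{thm:outer} and \eqref{eq:kappa},
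\begin{align}
R_1+R_2\le\frac{7m+\log m}{4}+30\,.
\label{eq:pure}
\end{align}
This is below $2m$ for odd $m\ge129$, and then $\mathcal{R}_{\mathrm{HCL}}(\mathcal{G}_m)\not\subseteq\mathcal{C}_{\mathrm{fb}}(\mathcal{G}_m)$.
\end{example}

\begin{remark}[The classical counterpart]
Replace $\ket{\psi_{a_1,a_2}}$ by the classical Latin square $\ket{a_1+a_2}$. The three information quantities above do not change. Bob can now return $a_1+a_2$, and the same scheme achieves $(m,m)$ with classical feedback.
\end{remark}

\begin{remark}[The copy is not used as a second observation]
An independent sample at a transmitter can outperform perfect feedback even classically, since it gives the network a second look at the inputs \cite{KEL}. That effect plays no role here. Alice~2's measurement leaves her state unchanged, so she could equally borrow Bob's system and return it.
\end{remark}

\subsection{A Channel for Which Classical Feedback Is Useless}
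We obtain an exact capacity region by offering the transmitters an alternative link, whose rate is set to meet the converse. Let
\begin{align}
C_m=\left\lceil\frac{7m+\log m}{4}\right\rceil+32\,.
\end{align}
In the channel $\mathcal{N}_m$, each input is a pair in $\mathbb{F}^2$, a letter $\tau\in[1:2^{2C_m}]$, or the symbol ``idle''.
\begin{enumerate}
\item If both inputs are pairs, the channel acts as $\mathcal{G}_m$.
\item If one input is a letter $\tau$ and the other is idle, then $Y=\tau$ or $Y=\mathsf{e}$, with probability $\frac12$ each.
\item In all other cases, $Y=\mathsf{e}$.
\end{enumerate}
The letters, the field elements, $\bot$, and $\mathsf{e}$ are distinct output symbols. This is a fingerprint MAC with $\Yq=\mathbb{F}\cup\{\bot\}$, where inputs outside $\mathbb{F}^2$ are labeled arbitrarily.

\begin{theorem}[Capacity region]
\label{thm:exact}
For every odd $m\ge7$,
\begin{align}
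\mathcal{C}_{\mathrm{fb}}(\mathcal{N}_m)=\mathcal{C}(\mathcal{N}_m)=\{(R_1,R_2)\in\mathbb{R}_{\ge0}^2:\ R_1+R_2\le C_m\}\,.
\end{align}
The pair $(m,m)$ lies in $\mathcal{R}_{\mathrm{HCL}}(\mathcal{N}_m)$ and is achievable with copy feedback. For odd $m\ge141$, it lies outside $\mathcal{C}_{\mathrm{fb}}(\mathcal{N}_m)$. The ratio $2m/C_m$ tends to $8/7$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Case~2 is an erasure channel of capacity $C_m$ for either transmitter. Time sharing achieves the stated region without feedback.

For the converse, assign to each input $x$ an output distribution $q_x$ with $q_x(\mathsf{e})=\frac12$. The remaining mass is split equally between $u$ and $\bot$ if $x=(a,u)$, placed on $\tau$ if $x=\tau$, and spread uniformly over the letters if $x$ is idle. For every input distribution,
\begin{align}
I(X_1;Y|X_2)+I(X_2;Y|X_1)\le\sum_{k=1}^2\Ex\,D\big(P_{Y|X_1X_2}(\cdot|X_1,X_2)\,\big\|\,q_{X_k}\big).
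\end{align}
The two divergences add up to $4$, $C_m$, and $2$ in Cases 1, 2, and 3, respectively. Only Case~1 produces $Y\in\Yq$, and $4+\kappa(d,\mu)\le C_m$ by \eqref{eq:kappa}. Theorem~\ref{thm:outer} now gives $R_1+R_2\le C_m$.

The claims about $(m,m)$ follow from Example~\ref{ex:pure}, by using only inputs in $\mathbb{F}^2$. Finally, $C_m<2m$ whenever $m-\log m\ge132$, which holds for $m\ge141$.
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

Replacing mutual information by Holevo information gives the correct capacity region for a classical-quantum MAC without feedback \cite{Winter}. We have shown that the same replacement in the Cover--Leung region does not even give an inner bound. The measurement tradeoff observed in \cite{LP} therefore cannot always be removed by quantum memory, collective measurements, or structured codes. For the channels $\mathcal{N}_m$ with $m\ge141$, measurement forfeits the entire gain that a copy of the output would provide.

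The size of the worst-case loss remains open. Each individual bound in \eqref{eq:hcl} is at most a rate that one transmitter can achieve alone without feedback. Hence, the largest sum rate in $\mathcal{R}_{\mathrm{HCL}}$ is at most twice the feedback sum capacity. By Theorem~\ref{thm:exact}, the supremum of this ratio over classical-quantum MACs lies in $[8/7,\,2]$. For $\mathcal{G}_m$ itself, we only locate the feedback sum capacity between $m$ and the bound \eqref{eq:pure}. We have not optimized the additive constants, and the separation requires a large dimension. It would be interesting to find one for an output of a few qubits.

\appendices

\section{An Operator Invariant}
\label{app:operator}

\subsection{Admissible Families}
Let $\{\ket{\varphi_s}\}_{s\in\cS}$ be unit vectors in $\mathbb{C}^d$ with $|\langle\varphi_s|\varphi_t\rangle|\le\mu<1$ for $s\ne t$. Put $\Phi_s=\ketbra{\bar\varphi_s}$, so that
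\begin{align}
\Phi_t\Phi_s\Phi_t\le\mu^2\Phi_t\qquad\text{for }s\ne t\,.
\label{eq:overlap}
\end{align}
For a string $s_{\cK}$, write $\Phi_{s_{\cK}}=\bigotimes_{i\in\cK}\Phi_{s_i}$.

\begin{definition}[Admissible family]
A \emph{family} on a finite index set $\cI$ is a collection $E=(E_s)_{s\in\cS^{\cI}}$ of positive semidefinite operators on a Hilbert space $\mathcal{H}$. A \emph{view} $\nu=(\cK,\cP,\cD,r)$ is a partition of $\cI$ into kept, pinned, and dropped indices, together with a string $r\in\cS^{\cP}$. Define
\begin{align}
E[\nu]=3^{|\cP|}\mu^{|\cD|}\sum_{s:\ s_{\cP}=r}E_s\otimes\Phi_{s_{\cK}}\,,
\end{align}
an operator on $\mathcal{H}\otimes(\mathbb{C}^d)^{\otimes\cK}$. The family is \emph{admissible} if $E[\nu]\le\id$ for every view $\nu$.
\end{definition}

For $\cI=\emptyset$, an admissible family is a single operator between $0$ and $\id$. Convex combinations of admissible families are admissible.

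\begin{lemma}[Instruments and new systems]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $\{\Lambda_o\}$ is an instrument and each $E^o$ is admissible on $\cI$, then $E_s=\sum_o\Lambda_o^\dagger(E^o_s)$ is admissible on $\cI$.
\item Let $i\notin\cI$, and let $E'$ be admissible on $\cI\cup\{i\}$, acting on $\mathcal{H}\otimes\mathbb{C}^d$. Then
\begin{align}
E_s=\frac1d\sum_{t\in\cS}(\id\otimes\bra{\varphi_t})\,E'_{s,t}\,(\id\otimes\ket{\varphi_t})
\label{eq:arrival}
\end{align}
is admissible on $\cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, complete positivity gives $E[\nu]=\sum_o(\Lambda_o^\dagger\otimes\mathrm{id})(E^o[\nu])\le\sum_o\Lambda_o^\dagger(\id)\otimes\id=\id$. For the second, extend $\nu$ to $\nu'$ by keeping $i$. The unit vector $\ket{\Omega}=d^{-1/2}\sum_x\ket{x}\ket{x}$ satisfies $\bra{\Omega}(A\otimes\Phi_t)\ket{\Omega}=\frac1d\bra{\varphi_t}A\ket{\varphi_t}$ for every $A$. Hence, $E[\nu]=\bra{\Omega}E'[\nu']\ket{\Omega}\le\id$, where $\ket{\Omega}$ is placed on the two factors associated with $i$.
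\end{proof}

\subsection{A Stability Estimate}
The next lemma says that a vector on which $E[\nu]$ is close to $1$ has little weight on any fixed string of states.

\begin{lemma}[Stability]
\label{lem:stability}
Let $E$ be admissible, let $\nu=(\cK,\cP,\cD,r)$ be a view, and put $F=E[\nu]$. For $\cL\subseteq\cK$ and $t\in\cS^{\cL}$, let $\Pi_{\cL}$ be the projector $\Phi_t$ acting on the factors in $\cL$. Then
\begin{align}
\Pi_{\cL}\le2\cdot9^{|\cL|}\big(\id-F+\mu^{|\cL|}\id\big).
\end{align}
\end{lemma}

\begin{proof}
For $\cJ\subseteq\cL$, define $\Pi_{\cJ}$ in the same way from $t_{\cJ}$. Write $F=\sum_{\cJ\subseteq\cL}F_{\cJ}$, where $F_{\cJ}$ collects the terms with $\{i\in\cL:s_i=t_i\}=\cJ$. Then $F_{\cJ}=F_{\cJ}\Pi_{\cJ}$.

Comparison with the view that also pins $\cJ$ to $t_{\cJ}$ gives $\|F_{\cJ}\|\le3^{-|\cJ|}$. Next, apply \eqref{eq:overlap} to each factor in $\cL\setminus\cJ$, and compare with the view that pins $\cJ$ to $t_{\cJ}$ and drops $\cL\setminus\cJ$. This gives
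\begin{align}
\|\Pi_{\cL}F_{\cJ}\Pi_{\cL}\|\le\mu^{2|\cL\setminus\cJ|}\cdot3^{-|\cJ|}\mu^{-|\cL\setminus\cJ|}\,.
\end{align}
Therefore, $\|\Pi_{\cL}F_{\cJ}\|\le\|\Pi_{\cL}F_{\cJ}\Pi_{\cL}\|^{1/2}\|F_{\cJ}\|^{1/2}\le3^{-|\cJ|}\mu^{|\cL\setminus\cJ|/2}$.

Fix a unit vector $\xi$, and put $u(\cJ)=\|\Pi_{\cJ}\xi\|$ and $\delta=\|(\id-F)\xi\|$. Applying $\Pi_{\cL}$ to $\xi=(\id-F)\xi+\sum_{\cJ}F_{\cJ}\Pi_{\cJ}\xi$, we obtain
\begin{align}
u(\cL)\le\delta+\sum_{\cJ\subseteq\cL}3^{-|\cJ|}\mu^{|\cL\setminus\cJ|/2}\,u(\cJ)\,.
\label{eq:recursion}
\end{align}
We show by induction on $l=|\cL|$ that $u(\cL)\le3^l(\delta+\mu^{l/2})$. For $l=0$, we have $u(\emptyset)=1$. For $l\ge1$, move the term $\cJ=\cL$ in \eqref{eq:recursion} to the left, and use the induction hypothesis on the other terms:
\begin{align}
(1-3^{-l})\,u(\cL)\le\delta+(2^l-1)(\delta+\mu^{l/2})\le2^l(\delta+\mu^{l/2})\,.
\end{align}
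Since $2^l\le3^l-1$, the claim follows. Thus, $u(\cL)^2\le2\cdot9^l(\delta^2+\mu^l)$. Finally, $\delta^2\le\bra{\xi}(\id-F)\ket{\xi}$, because $0\le F\le\id$.
\end{proof}

\subsection{Merging Two Branches}
The following lemma will combine the two branches of a yes/no question.

\begin{lemma}[Merging]
\label{lem:merge}
Let $\cT\subseteq\cI$, possibly empty, and let $t\in\cS^{\cT}$ and $\vartheta\in(0,1]$. Define
\begin{align}
\gamma=\frac\vartheta4\,18^{-|\cT|},\qquad
f(s)=\vartheta\prod_{i\in\cT}\frac{\mathbf{1}[s_i=t_i]+\mu}{2}\,.
\label{eq:weights}
\end{align}
If $E^0$ is admissible on $\cI$ and $E^1$ is admissible on $\cI\setminus\cT$, both acting on $\mathcal{H}$, then
\begin{align}
E_s=2^{-f(s)}E^0_s+\gamma\,\mathbf{1}[s_{\cT}=t]\,E^1_{s_{\cI\setminus\cT}}
\label{eq:merge}
\end{align}
is admissible on $\cI$.
\end{lemma}

\begin{proof}
Fix a view $\nu=(\cK,\cP,\cD,r)$, and put $F=E^0[\nu]$. If $r$ and $t$ disagree on $\cP\cap\cT$, the second term in \eqref{eq:merge} contributes nothing, and $E[\nu]\le F\le\id$. Otherwise, let
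\begin{align}
l=|\cT\cap\cK|,\qquad j=|\cT\cap\cD|,\qquad\eta=\vartheta\,2^{-|\cT|-1},\qquad\varepsilon=\eta\mu^{l+j}\,,
\end{align}
so that $\varepsilon\le\eta\le\frac12$.

Every $s$ with $s_{\cP}=r$ has $f(s)\ge2\varepsilon$, and $2^{-2\varepsilon}\le1-\varepsilon$ on $[0,\frac12]$ by convexity. Hence, the first term contributes at most $(1-\varepsilon)F$ to $E[\nu]$.

Let $\Pi$ be the projector $\Phi_{t_{\cT\cap\cK}}$ on the factors in $\cT\cap\cK$. By the admissibility of $E^1$ and Lemma~\ref{lem:stability}, the second term contributes at most
\begin{align}
\gamma\,3^{|\cT\cap\cP|}\mu^j\,\Pi
\le\frac\eta2\,9^{-l}\mu^j\,\Pi
\le\eta\mu^j\big(\id-F+\mu^l\id\big)
\le(1-\varepsilon)(\id-F)+\varepsilon\id\,.
\end{align}
The two bounds add up to $\id$.
\end{proof}

\section{Proof of Theorem~\ref{thm:outer}}
\label{app:proof}

\subsection{Proof Outline}
We run the code in public, one bit at a time. The sum rate is then accounted for by the information that the public record gives each transmitter about the other's data. The classical outputs supply the first two terms in \eqref{eq:outer}. For the remaining steps, each public bit may count twice, once for each transmitter.

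A genie discloses the labels of Bob's states as they become predictable. Lemma~\ref{lem:budget} bounds the total information in Bob's outcomes and the genie's answers. Lemma~\ref{lem:gain} shows that part of the genie's information cannot count twice, because each transmitter already knows her own half of every label.

Throughout, fix a $(2^{nR_1},2^{nR_2},n)$ code with error probability $P_e$, and put $\lambda=\log(1/\mu)$.

\subsection{The Public Process}

\subsubsection{Padding}
We first make each new label unpredictable. There exist unitaries $Q_j$, for $j\in[1:d]^2$, such that the $d^2|\mathcal{A}|$ vectors $Q_j\ket{\psi_a}$ have pairwise overlaps at most $\mu$. Indeed, choose them independently from the Haar measure. Pairs with equal $j$ satisfy the bound by \eqref{eq:mu}. A pair with different $j$ violates it with probability $(1-\mu^2)^{d-1}\le(d^2|\mathcal{A}|)^{-2}$, and there are fewer than $(d^2|\mathcal{A}|)^2$ pairs.

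Let $\cS=\cS_1\times\cS_2$, with $\cS_k=\mathcal{A}_k\times[1:d]$. For $s=((a_1,j_1),(a_2,j_2))$, put $\ket{\varphi_s}=Q_{j_1,j_2}\ket{\psi_{a_1,a_2}}$. Appendix~\ref{app:operator} applies to these vectors.

Let $J_{k,i}$ be uniform on $[1:d]$, independent of each other and of the messages. Define
\begin{align}
W_k=(M_k,J_{k,1},\dots,J_{k,n}),\qquad W=(W_1,W_2),\qquad S_{k,i}=(a_k(X_{k,i}),J_{k,i})\,.
\end{align}
We call $S_i=(S_{1,i},S_{2,i})$ the $i$th \emph{label}, and $S_{1,i},S_{2,i}$ its \emph{halves}. Time $i$ is simulated as follows.
\begin{enumerate}
\item The output $Y_i$ is drawn and announced.
\item If $Y_i\in\Yq$, Bob receives $\ket{\varphi_{S_i}}$. We say that label $i$ \emph{arrives}.
\item The pair $J_i=(J_{1,i},J_{2,i})$ is announced.
\item Bob applies $Q_{J_i}^\dagger$ to the new state, if there is one. He performs his instrument, stores $Z_i$, and announces it.
\end{enumerate}
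After time $n$, the variable $W$ is announced. This simulation preserves the joint law of the messages, inputs, classical outputs, and estimates. Note that $S_{k,i}$ is a function of $W_k$ and the public history. Let $N$ be the number of labels that arrive.

\subsubsection{Slow announcements}
A variable $V$ is announced through a sequence of bits, until the public history $h$ determines it. Choose a value $v$ with $p=\Pr(V=v|h)\in(0,\frac23]$.
\begin{itemize}
\item If $p\ge\frac13$, send $\mathbf{1}[V=v]$.
\item If $p<\frac13$, send a bit that equals $1$ when $V=v$, and otherwise equals $1$ with probability $(\frac12-p)/(1-p)$, using fresh randomness. This bit is uniform. The value $0$ excludes $v$, and the value $1$ doubles $p$.
\end{itemize}
Keep the same $v$ until it is confirmed or excluded, or until the genie intervenes, and then choose again. Each value of each bit has conditional probability at least $\frac13$. Thus, one bit multiplies the conditional probability of any event by at most $3$.

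\subsubsection{The genie}
Each half of an arrived label is \emph{hidden} until the genie \emph{discloses} it. A label has level $0$, $\frac14$, or $1$, according to whether zero, one, or two of its halves have been disclosed. A \emph{pattern} $\pi$ assigns values to a set of hidden halves, and we identify it with the event that these values are correct. Its cost $c(\pi)$ is the total increase in level that disclosing these halves would cause. Its \emph{ratio} at history $h$ is
\begin{align}
\varrho(\pi)=\Pr(\pi|h)\,\mu^{-c(\pi)}\,.
\end{align}
The empty pattern has ratio $1$. A history is \emph{spread} if every pattern has ratio at most $1$.

After every announced bit, the genie plays a \emph{round}. While the history is not spread, she chooses a pattern of maximal ratio and states publicly whether it is correct. We call this a \emph{question}. If the answer is yes, the halves in the pattern become disclosed. The code ignores her answers.

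A yes ends the round. Indeed, costs add, so after a yes to $\pi$, a pattern $\pi'$ has ratio $\varrho(\pi\cup\pi')/\varrho(\pi)\le1$. An arrival preserves spreadness. To see this, note that $J_i$ is still uniform and independent of the history, the messages, and the earlier labels. Specifying one or both new halves thus costs a factor $d^{-1}\le\mu^{1/4}$ or $d^{-2}\le\mu$ in probability, where we used $\mu\ge1/d$ from \eqref{eq:mu}. Consequently, every bit is sent from a spread history, and at the start $h$ of every round,
\begin{align}
\Pr(\pi|h)\le3\mu^{c(\pi)}\qquad\text{for every pattern }\pi\,.
\label{eq:start}
\end{align}

\subsubsection{The history tree}
Along any path, each of the finitely many patterns is asked at most once. Between questions, each announcement takes finitely many bits. The histories of positive probability therefore form a finite tree. Its internal nodes are of four kinds:
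\begin{itemize}
\item \emph{external} nodes, where a bit of $Y_i$, $J_i$, or $W$ is sent;
\item \emph{arrival} nodes, which have one child;
\item \emph{Bob's} nodes, where he acts on his memory, either silently or to produce a bit of the stored $Z_i$;
\item \emph{question} nodes.
\end{itemize}
Denote the last two sets by $\mathsf{B}$ and $\mathsf{Q}$. At $h\in\mathsf{B}$, Bob applies an instrument that depends only on $h$. External and question nodes do not change his state conditioned on $W$ and the history.

Every leaf determines $W$ and is spread. Since $\mu<1$, all arrived labels are fully disclosed there. Let $N'\le N$ be the number of labels whose two halves were disclosed by different questions. A path has at most $2N$ yes answers.

Let $O$ denote the outcome at node $h$, and define
\begin{align}
\Delta(h)&=I(W_1;O|W_2,h)+I(W_2;O|W_1,h)\nonumber\\
&=2I(W;O|h)-I(W_1;O|h)-I(W_2;O|h)\,.
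\label{eq:delta}
\end{align}
Write $\Pr(h)$ for the probability of reaching $h$. By the chain rule,
\begin{align}
\sum_h\Pr(h)\Delta(h)=H(W_1|W_2)+H(W_2|W_1)=n(R_1+R_2)+2n\log d\,.
\label{eq:total}
\end{align}

\subsection{Information in the Measurements and the Answers}

\begin{lemma}
\label{lem:budget}
We have
\begin{align}
\sum_{h\in\mathsf{B}\cup\mathsf{Q}}\Pr(h)\,I(W;O|h)\le(\log d+\log18+6)\,\Ex N+\frac\lambda4\,\Ex N'\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\cI(h)$ index the labels that have arrived but are not fully disclosed at $h$. Consider a question $\pi$ at $h$. Let $\cT\subseteq\cI(h)$ index the labels that a yes would leave fully disclosed, and let $t\in\cS^{\cT}$ be their resulting values. Let $g$ be the number of labels that a yes would raise from level $0$ to level $\frac14$. Define $\gamma_h$ and $f_h$ by \eqref{eq:weights}, with $\vartheta=\mu^{g/4}$.

\emph{Step 1: backward induction.} We assign to each node $h$ a family $E^h$ on $\cI(h)$, acting on Bob's current system.
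\begin{itemize}
\item At a leaf, $E^h=\id$.
\item At an external node, $E^h=\sum_o\Pr(o|h)E^{ho}$.
\item At a node of Bob with instrument $\{\Lambda_o\}$, $E^h_s=\sum_o\Lambda_o^\dagger(E^{ho}_s)$.
\item At an arrival node, use \eqref{eq:arrival}, with $E'$ the family of the child.
\item At a question node, use \eqref{eq:merge}, with $E^0$ and $E^1$ the families of the no and yes children.
\end{itemize}
A missing child is given the zero family. By Lemmas~\ref{lem:basic} and~\ref{lem:merge}, all these families are admissible. Bob's system is trivial at the root, so the root family is a number in $[0,1]$.

We expand this number as a sum over leaves. A leaf $\ell$ determines a value $w$ of $W$, and hence the string $S$ of arrived labels. Let $\omega(\ell)$ be the product, along its path, of a factor $1/d$ for each arrival, $\gamma_h$ for each yes, and $2^{-f_h(S)}$ for each no. Every label is completed by exactly one yes, where the indicator in \eqref{eq:merge} fixes its index to its true value. Thus, only the term $t=S_i$ survives in \eqref{eq:arrival}. Bob's maps along the path are therefore applied to the states he actually receives when $W=w$. The trace of the result is the product of the probabilities $\Pr(o|w,h)$ at his nodes. We conclude that
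\begin{align}
\sum_\ell\omega(\ell)\prod_{h\text{ external}}\Pr(o|h)\prod_{h\in\mathsf{B}}\Pr(o|w,h)\le1\,,
\label{eq:treesum}
\end{align}
where the products run along the path to $\ell$.

The probability of $\ell$ is the product of $\Pr(o|h)$ over all nodes on its path, and $\Pr(o|w,h)=1$ at question nodes. Hence, \eqref{eq:treesum} reads
\begin{align}
\Ex\left[\omega\prod_{h\in\mathsf{B}\cup\mathsf{Q}}\frac{\Pr(O|W,h)}{\Pr(O|h)}\right]\le1\,,
\end{align}
with the product taken along the random path. By Jensen's inequality,
\begin{align}
\sum_{h\in\mathsf{B}\cup\mathsf{Q}}\Pr(h)\,I(W;O|h)\le\Ex\log\frac1\omega\,.
\label{eq:jensen}
\end{align}

\emph{Step 2: the weights.} The arrivals contribute $N\log d$ to $\log(1/\omega)$. The yes answers contribute at most $\frac\lambda4N'+N\log18+4N$.

For the no answers, fix a question $\pi$ at $h$. For $\cJ\subseteq\cT$, let $\pi_{\cJ}$ be the restriction of $\pi$ to the labels in $\cJ$. Given $h$, this is the event $S_{\cJ}=t_{\cJ}$. We have $c(\pi)\le\frac g4+|\cT\setminus\cJ|+c(\pi_{\cJ})$, and $\varrho(\pi_{\cJ})\le\varrho(\pi)$ by maximality. Expanding the product in \eqref{eq:weights} gives
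\begin{align}
\Ex[f_h(S)|h]=2^{-|\cT|}\sum_{\cJ\subseteq\cT}\mu^{g/4+|\cT\setminus\cJ|}\Pr(\pi_{\cJ}|h)\le\varrho(\pi)\mu^{c(\pi)}=\Pr(\pi|h)\,.
\end{align}
The expected contribution of the no answers is thus at most the expected number of yes answers, which is at most $2\,\Ex N$. Substituting in \eqref{eq:jensen} proves the lemma.
\end{proof}

\subsection{Information Already Known to a Transmitter}

\begin{lemma}
\label{lem:gain}
We have
\begin{align}
\sum_{h\in\mathsf{Q}}\Pr(h)\big[I(W_1;O|h)+I(W_2;O|h)\big]\ge\frac\lambda2\,\Ex[N+N']-(4\log3)\,\Ex N\,.
\end{align}
\end{lemma}

\begin{proof}
Consider a round that starts at $h$, and let $G$ be its sequence of answers. Conditioned on $h$, the chain rule shows that its questions contribute
\begin{align}
\sum_{k=1}^2I(W_k;G|h)=\sum_{k=1}^2\Ex\big[D(P_{W_k|G,h}\|P_{W_k|h})\,\big|\,h\big].
\end{align}
Every divergence is nonnegative. Suppose that $G$ ends with a yes to $\pi$, and let $\pi^{(k)}$ be the part of $\pi$ that concerns the halves of Alice~$k$. Given $h$, the event $\pi^{(k)}$ depends only on $W_k$, and $P_{W_k|G,h}$ is supported on it. Levels have not changed since the start of the round, so \eqref{eq:start} gives
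\begin{align}
D(P_{W_k|G,h}\|P_{W_k|h})\ge\log\frac1{\Pr(\pi^{(k)}|h)}\ge\lambda\,c(\pi^{(k)})-\log3\,.
\end{align}
Now sum $c(\pi^{(1)})+c(\pi^{(2)})$ over the yes answers on a path. A label disclosed by one question contributes $\frac14+\frac14$. A label disclosed by two questions contributes $\frac14+\frac34$. The total is $\frac12(N+N')$. Each of the at most $2N$ yes answers loses $2\log3$.
\end{proof}

\subsection{Completion of the Proof}
Combine \eqref{eq:delta} with Lemmas~\ref{lem:budget} and~\ref{lem:gain}. The terms in $N'$ cancel, which is the reason for choosing the intermediate level $\frac14$. Since $2\log18+12+4\log3<27$, we obtain
\begin{align}
\sum_{h\in\mathsf{B}\cup\mathsf{Q}}\Pr(h)\Delta(h)\le\kappa(d,\mu)\,\Ex N=\kappa(d,\mu)\sum_{i=1}^n\Pr(Y_i\in\Yq)\,.
\label{eq:quantum}
\end{align}
Arrival nodes have $\Delta(h)=0$, so only the external nodes remain.

Consider an external announcement of $V$ that starts at $h$. At a node $h'$ where one of its bits is sent, the bit depends on $W$ only through $V$. Hence,
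\begin{align}
I(W_1;O|W_2,h')=I(V;O|W_2,h')-I(V;O|W,h')\,.
\end{align}
Sum this over the bits of the announcement, in expectation given $h$. The first terms add up to at most $H(V|W_2,h)$. The second terms add up to exactly $H(V|W,h)$, since $V$ is determined at the end and the intervening answers of the genie are functions of $W$ and the history. The same holds with the transmitters exchanged. The bits of this announcement therefore contribute at most
\begin{align}
I(W_1;V|W_2,h)+I(W_2;V|W_1,h)\,.
\label{eq:external}
\end{align}
There are three cases.
\begin{itemize}
\item For $V=J_i$, the expression \eqref{eq:external} is at most $2\log d$.
\item For $V=Y_i$, the input $X_{k,i}$ is a function of $(W_k,h)$, and $Y_i$ is drawn from $P_{Y|X_1X_2}$. So \eqref{eq:external} is at most $I(X_{1,i};Y_i|X_{2,i},h)+I(X_{2,i};Y_i|X_{1,i},h)$.
\item For $V=W$, the history already determines the pads and the estimates. By Fano's inequality, the average of \eqref{eq:external} is at most $2+2P_e\,n(R_1+R_2)$.
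\end{itemize}
Let $R^*$ be the maximum in \eqref{eq:outer}. At each history $h$ where the announcement of $Y_i$ starts, the bound in the second case plus $\kappa(d,\mu)\Pr(Y_i\in\Yq|h)$ is at most $R^*$. Together with \eqref{eq:total} and \eqref{eq:quantum}, this yields
\begin{align}
n(R_1+R_2)+2n\log d\le nR^*+2n\log d+2+2P_e\,n(R_1+R_2)\,.
\end{align}
That is, $(1-2P_e)(R_1+R_2)\le R^*+2/n$. Letting $n\to\infty$ and $P_e\to0$ proves Theorem~\ref{thm:outer}. \qed

\end{document}
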